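\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{que}{Question}
\theoremstyle{definition}
\newtheorem{defn}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\FL}{\boldsymbol{F}_{\upharpoonright\varLambda}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sepn}{sep}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diff}{Diff}

\title{A Gel'fand-type entropy formula and horseshoes of\\ nonlinear constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

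\begin{document}
\maketitle

\begin{abstract}
We prove a Gel'fand-type formula for a compact family of $C^\infty$ diffeomorphisms of a closed $m$-manifold, switched under an arbitrary compact shift-invariant constraint. The worst-case topological entropy equals the upper limit of $1/n$ times the largest entropy of a single map $g\circ f_{i_n}\circ\cdots\circ f_{i_1}$. Here the word is admissible, $g$ is a correction of size at most $n^{-\beta}$ from a fixed finite-dimensional family, and $0\le\beta<1/m$. The lower bound for these entropies needs only $C^{1+\alpha}$ regularity and is realized by horseshoes, with no hypothesis on Lyapunov exponents. On surfaces no correction is needed, and for i.i.d.\ switching of $C^\infty$ surface diffeomorphisms we obtain a law of large numbers in $L^1$. In every dimension $m\ge3$ we give an example in which the formula fails without corrections, and also for every $\beta>1/(m-2)$.
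\end{abstract}

\section{Introduction}\label{sec1}

This paper asks whether the worst-case complexity of a nonlinear switched system can be recovered from its finite admissible compositions, each regarded as an autonomous dynamical system.

\subsection{Gel'fand-type formulae for spectral radius and entropy}

For a bounded set of matrices, the Berger--Wang formula \cite{BW} says that norms and spectral radii of products have the same maximal growth rate. X.~Dai \cite{Dai} showed that this survives an arbitrary compact invariant constraint on the order of the factors.

To state his result, let $\cI$ be a compact metric space, let $\varSigma_\cI^+=\cI^{\mathbb N}$ be the space of switching signals, and let $\theta$ be the shift. A \emph{constraint} is a nonempty compact set $\varLambda\subset\varSigma_\cI^+$ with $\theta\varLambda\subset\varLambda$. Write $\omega|n=(\omega_1,\dots,\omega_n)$ and $\varLambda_n=\{\omega|n:\omega\in\varLambda\}$.

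\begin{Theorem}[See \cite{Dai}]\label{thm:dai}
If $i\mapsto S_i\in\mathbb C^{d\times d}$ is continuous and $\varLambda$ is a constraint, then
\[
\lim_{n\to\infty}\sup_{w\in\varLambda_n}\|S_{w_n}\cdots S_{w_1}\|^{1/n}
=\limsup_{n\to\infty}\sup_{w\in\varLambda_n}\rho(S_{w_n}\cdots S_{w_1})^{1/n}.
\]
\end{Theorem}

Dai's proof rests on an almost-everywhere version due to I.~Morris \cite{Mor}, which A.~Avila and J.~Bochi \cite{AB} had proved for $\mathrm{SL}(2,\mathbb R)$. Another approach is in \cite{OR}.

Topological entropy provides a nonlinear counterpart of both sides. The entropy of a linear map is the logarithm of the spectral radius of its full exterior power. Correspondingly, G.~Berger and R.~Jungers \cite{BJ} expressed the worst-case entropy of a linear switched system through the joint spectral radius of the exterior powers, and identified it with the minimal data rate for state observation.

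Let $M$ be a closed smooth Riemannian manifold of dimension $m\ge2$, and let $\bF=(f_i)_{i\in\cI}$ be a family of diffeomorphisms of $M$. We say that $\bF$ is of class $C^{1+\alpha}$ (where $0<\alpha\le1$), or $C^\infty$, if $i\mapsto f_i$ is continuous in that topology. For $w\in\cI^n$ put
\[
f_w=f_{w_n}\circ\cdots\circ f_{w_1},\qquad
d_w(x,y)=\max_{0\le k<n}d(f_{w|k}x,f_{w|k}y).
\]
A set is \emph{$(w,\varepsilon)$-separated} if its distinct points are at $d_w$-distance at least $\varepsilon$. Let $\sepn(w,\varepsilon)$ be the largest cardinality of such a set. The entropy of a signal \cite{KS} is
\[
h(\omega)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log\sepn(\omega|n,\varepsilon).
\]
If $\nu$ is a $\theta$-ergodic probability measure, then $h(\omega)$ is $\nu$-a.e.\ equal to a constant $h(\nu)$. By uniform continuity, the periodic signal $w^\infty$ has entropy $\htop(f_w)/|w|$.

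\begin{defn}
The \emph{joint entropy} and the \emph{generalized entropy} of $\bF$ under the constraint $\varLambda$ are
\[
\hat h(\FL)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\sup_{w\in\varLambda_n}\log\sepn(w,\varepsilon),
\qquad
h(\FL)=\limsup_{n\to\infty}\frac1n\sup_{w\in\varLambda_n}\htop(f_w).
\]
We omit $\varLambda$ when $\varLambda=\varSigma_\cI^+$.
\end{defn}

The literal analogue of Theorem~\ref{thm:dai} is $h=\hat h$. We shall see that it holds for $C^\infty$ families on surfaces and fails in higher dimensions. To obtain a formula in every dimension, we allow one small correction at the end of the word.

Fix a finite-dimensional normed space $V$ of $C^\infty$ vector fields on $M$ that realizes every $1$-jet of a vector field at every point. Such spaces exist: use affine fields in finitely many charts, multiplied by bump functions. Let $g_X$ be the time-one map of $X\in V$. For $\beta\ge0$ put
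\[
h_\beta(\FL)=\limsup_{n\to\infty}\frac1n\sup\left\{\htop(g_X\circ f_w):\ w\in\varLambda_n,\ X\in V,\ |X|\le n^{-\beta}\right\}.
\]
A \emph{horseshoe with $N$ branches} is a compact invariant uniformly hyperbolic set on which the map is conjugate to the two-sided full shift on $N$ symbols.

\begin{thmA}[Entropy formula with constraints]
Let $\bF$ be of class $C^{1+\alpha}$, let $\varLambda$ be a constraint, and let $0\le\beta<1/m$.
\begin{description}
\item[(1)] We have $\hat h(\FL)\le h_\beta(\FL)$. If $\bF$ is of class $C^\infty$, then
\[
\hat h(\FL)=h_\beta(\FL).
\]
\item[(2)] Let $\nu$ be an ergodic measure on $\varLambda$ and let $0<b<h(\nu)$. For $\nu$-a.e.\ $\omega$ there are infinitely many $n$ such that, for some $X\in V$ with $|X|\le n^{-\beta}$, the map $g_X\circ f_{\omega|n}$ has a horseshoe with at least $e^{bn}$ branches.
\end{description}
\end{thmA}

\begin{rem}
Statement (2) has content even for a single $C^{1+\alpha}$ diffeomorphism $f$ of positive entropy. It gives $n_k\to\infty$, and $g_k\to\mathrm{id}$ in $C^\infty$, such that $g_k\circ f^{n_k}$ has a horseshoe of entropy at least $n_k(\htop(f)-o(1))$. A.~Katok's horseshoe theorem \cite{Kat,KH} requires a measure without zero Lyapunov exponents. Without that hypothesis $f$ may have no periodic point at all, as with the product of an Anosov map and an irrational rotation.

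The idea of the proof is as follows. Among exponentially many orbit segments, a subfamily of almost the same exponential size has exponentially close endpoints and exponentially close derivatives in the neutral directions. One correction therefore closes all of these segments at once and makes all their concatenations hyperbolic.
\end{rem}

\subsection{Criteria without corrections}

\begin{thmB}
Let $M$ be a closed surface and let $\bF$ be of class $C^{1+\alpha}$.
\begin{description}
\item[(1)] Statement (2) of Theorem~A holds with $X=0$, and $\hat h(\FL)\le h(\FL)$ for every constraint $\varLambda$.
\item[(2)] If $\bF$ is of class $C^\infty$, then $\hat h(\FL)=h(\FL)$ for every constraint, and for every ergodic $\nu$,
\[
\limsup_{n\to\infty}\frac1n\htop(f_{\omega|n})=h(\nu)\qquad\text{for $\nu$-a.e.\ }\omega.
\]
\item[(3)] If $\bF$ is of class $C^\infty$ and $\nu$ is the law of an i.i.d.\ signal, then $\frac1n\htop(f_{\omega|n})\to h(\nu)$ in $L^1(\nu)$.
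\end{description}
\end{thmB}

An admissible word need not repeat to an admissible signal. For Markov constraints, however, admissible periodic signals suffice.

\begin{cor}\label{cor:markov}
Let $M$ be a closed surface, let $\cI$ be finite, and let $\bF$ be of class $C^{1+\alpha}$. If the constraint $\varLambda$ is given by a zero-one transition matrix, then
\[
\hat h(\FL)=\sup\left\{\htop(f_w)/|w|:\ w^\infty\in\varLambda\right\}.
\]
Moreover, $\bF\mapsto\hat h(\FL)$ is continuous on $\Diff^\infty(M)^{\cI}$.
\end{cor}

In particular, if every element of a finitely generated semigroup of $C^{1+\alpha}$ surface diffeomorphisms has zero entropy, then so does every switching signal. The next result shows that this is false in higher dimensions, and that the bound $1/m$ in Theorem~A cannot be raised beyond $1/(m-2)$.

\begin{thmC}
For every $m\ge3$ there is a finite family $\bF$ of $C^\infty$ diffeomorphisms of $\mathbb T^{m-2}\times S^2$ such that $\hat h(\bF)>0$, while $\htop(f_w)=0$ for every word $w$ and $h_\beta(\bF)=0$ for every $\beta>1/(m-2)$.
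\end{thmC}

\begin{rem}
The proof of Theorem~B(1) adapts Katok's argument. Closing arguments of that kind have been applied to groups of surface diffeomorphisms in \cite{HKR}. The upper bounds use Y.~Yomdin's method \cite{Yom}. For one map, the continuity in Corollary~\ref{cor:markov} is due to Katok \cite{Kat}, Yomdin \cite{Yom} and S.~Newhouse \cite{New}.

Among nonlinear versions of the Berger--Wang formula, the closest one known to us is the work of A.~Karlsson and R.~Mohammadpour \cite{KM} on cocycles of mapping classes. It concerns isotopy invariants, whereas our maps may all be isotopic to the identity. Theorem~B(3) is an analogue of the laws of large numbers for spectral radii \cite{AS} and stretch factors \cite{DH}. Perturbed periodic data were used as a test of linear stability in \cite{Dai2}.
\end{rem}

Theorems A, B and C are proved in Sections \ref{sec2}, \ref{sec3} and \ref{sec4}. Section~\ref{sec5} lists some open questions.

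\section{The Gel'fand-type entropy formula under constraints}\label{sec2}

We first collect the tools from ergodic theory, then prove the upper bound, and finally construct the horseshoes of Theorem~A.

\subsection{Ergodic-theoretic preliminaries}

Let $\cov(w,\varepsilon)$ be the least number of open sets of $d_w$-diameter less than $\varepsilon$ that cover $M$. It is upper semicontinuous in $w$, and
\[
\cov(w,3\varepsilon)\le\sepn(w,\varepsilon)\le\cov(w,\varepsilon),\qquad
\cov(ww',\varepsilon)\le\cov(w,\varepsilon)\cov(w',\varepsilon).
\]
By Kingman's theorem, for ergodic $\nu$ the sequence $\frac1n\log\cov(\omega|n,\varepsilon)$ converges a.e.\ to a constant $h(\nu,\varepsilon)$, which increases to $h(\nu)$ as $\varepsilon\to0$. The semi-uniform subadditive ergodic theorem for upper semicontinuous functions \cite[Appendix~A]{Mor2} gives
\[
\lim_{n\to\infty}\frac1n\sup_{w\in\varLambda_n}\log\cov(w,\varepsilon)=\sup_\nu h(\nu,\varepsilon),
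\]
where $\nu$ runs over the ergodic measures on $\varLambda$. Hence
\begin{equation}\label{eq:outer}
\hat h(\FL)=\sup_\nu h(\nu).
\end{equation}

Fix an ergodic $\nu$ and extend it to $\varOmega=\cI^{\mathbb Z}$. On $\varOmega\times M$ consider the homeomorphism
\[
\varTheta(\omega,x)=(\theta\omega,f_{\omega_1}x).
\]
Let $\mu$ be a $\varTheta$-invariant probability measure with marginal $\nu$. Its conditional measures on $M$ satisfy $(f_{\omega_1})_*\mu_\omega=\mu_{\theta\omega}$. For $E\subset\varOmega\times M$ we write $\mu_\omega(E)$ for the measure of the section $E_\omega$. For a finite Borel partition $\mathcal P$ of $M$ put
\[
\mathcal P^n_\omega=\bigvee_{0\le k<n}f_{\omega|k}^{-1}\mathcal P,\qquad
h_\mu(\mathcal P)=\lim_{n\to\infty}\frac1n\int H_{\mu_\omega}(\mathcal P_\omega^n)\,d\nu .
\]
The \emph{fibre entropy} is $h_\mu=\sup_{\mathcal P}h_\mu(\mathcal P)$. This supremum is approached along any sequence of partitions whose diameters tend to zero.

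\begin{Theorem}[See \cite{LW,Bog,BB} and the survey \cite{KL}]\label{thm:rds}
The number $h(\nu)$ is the supremum of $h_\mu$ over the ergodic $\mu$ with marginal $\nu$. For each such $\mu$:
\begin{description}
\item[(a)] $-\frac1n\log\mu_\omega(\mathcal P^n_\omega(x))\to h_\mu(\mathcal P)$ for $\mu$-a.e.\ $(\omega,x)$;
\item[(b)] $h_\mu$ is at most the sum of the positive Lyapunov exponents, with multiplicity, of the cocycle $Df_{\omega|n}(x)$.
\end{description}
\end{Theorem}

\begin{Lemma}\label{lem:count}
If $0<b<h(\nu)$, there are an ergodic $\mu$ with marginal $\nu$ and $h_\mu>b$, a number $\varepsilon_0>0$, and Borel sets $G_n\subset\varOmega\times M$ such that:
\begin{description}
\item[(a)] $\mu$-a.e.\ point lies in $G_n$ for all large $n$;
\item[(b)] for every Borel $E\subset G_n$, the section $E_\omega$ contains an $(\omega|n,\varepsilon_0)$-separated set with at least $\mu_\omega(E)e^{bn}$ points.
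\end{description}
\end{Lemma}

\begin{proof}
Choose $\mu$ and $\mathcal P$ with $h_\mu(\mathcal P)>b$, such that the boundaries of the atoms are null for the marginal of $\mu$ on $M$. Choose $\kappa>0$ with $h_\mu(\mathcal P)-\kappa-\kappa\log\#\mathcal P>b$. For small $\varepsilon_0$, the set $U$ of points whose open $\varepsilon_0$-ball meets two atoms satisfies $\mu(\varOmega\times U)<\kappa$.

Let $G_n$ be the set of $(\omega,x)$ such that $\mu_\omega(\mathcal P^n_\omega(x))\le e^{-n(h_\mu(\mathcal P)-\kappa)}$ and $f_{\omega|k}x\in U$ for at most $\kappa n$ indices $0\le k<n$. Theorem~\ref{thm:rds}(a) and Birkhoff's theorem give (a).

The open $d_{\omega|n}$-balls of radius $\varepsilon_0$ about a maximal separated subset of $E_\omega$ cover $E_\omega$. Each ball meets at most $(\#\mathcal P)^{\kappa n}$ atoms of $\mathcal P^n_\omega$, and every atom meeting $E_\omega$ has measure at most $e^{-n(h_\mu(\mathcal P)-\kappa)}$. Thus each ball meets $E_\omega$ in measure at most $e^{-bn}$. This gives (b).
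\end{proof}

The next statement is a version of M.~Boshernitzan's quantitative recurrence \cite{Bos}. Only the point in $M$ is required to return, not the signal.

\begin{Lemma}\label{lem:rec}
Let $0<\beta'<1/m$. For $\mu$-a.e.\ $(\omega,x)$ there are infinitely many $n$ with $d(x,f_{\omega|n}x)\le n^{-\beta'}$.
\end{Lemma}

\begin{proof}
Fix integers $p,T\ge1$. Partition $M$ into $O((pT)^{m\beta'})$ Borel sets of diameter at most $(pT)^{-\beta'}$. For one such set $A$, let $A'$ consist of the points of $\varOmega\times A$ that do not return to $\varOmega\times A$ at any of the times $p,2p,\dots,Tp$. The sets $\varTheta^{-kp}A'$, $0\le k\le T$, are disjoint, so $\mu(A')\le1/T$. Sum over $A$ and let $T\to\infty$. Almost every point then satisfies the required inequality for some positive multiple $n$ of $p$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

Write $\mathbb R^m=E^u\oplus E^c\oplus E^s$, where the dimensions are the numbers of positive, zero and negative exponents of $\mu$. We use the maximum of the Euclidean norms of the three components.

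\begin{Lemma}[Lyapunov charts; see the Supplement in \cite{KH}]\label{lem:charts}
Let $\bF$ be of class $C^{1+\alpha}$ and let $\mu$ be ergodic. There is $\chi>0$ such that the following holds for every sufficiently small $\sigma>0$. On an invariant set of full measure there are linear isomorphisms $C_z:\mathbb R^m\to T_xM$ and numbers $\ell(z)\ge1$, measurable in $z=(\omega,x)$, with
\[
\|C_z^{\pm1}\|\le\ell(z),\qquad \ell(\varTheta^{\pm1}z)\le e^\sigma\ell(z).
\]
On the ball $|v|\le1/\ell(z)$, the chart $\varPhi_z=\exp_x\circ\, C_z$ is $\ell(z)$-Lipschitz, and
\[
\varPhi_{\varTheta z}^{-1}\circ f_{\omega_1}\circ\varPhi_z=A_z+e_z,\qquad e_z(0)=0,\quad\|De_z(v)\|\le\ell(z)|v|^\alpha .
\]
Here $A_z=\diag(A^u_z,A^c_z,A^s_z)$, with
\[
\|(A_z^u)^{-1}\|\le e^{-\chi},\qquad\|A_z^c\|\le e^\sigma,\qquad\|A_z^s\|\le e^{-\chi}.
\]
\end{Lemma}

Indeed, the Oseledets--Pesin reduction theorem and the tempering lemma are statements about measurable cocycles, so they apply over $\varTheta$. They provide $C_z$ and a bound $\ell_0\ge\|C_z^{\pm1}\|$ that varies by a factor of at most $e^{\sigma/3}$ per step. The derivatives $Df_i$ are uniformly $\alpha$-H\"older, so a large constant multiple of $\ell_0^3$ serves as $\ell$.

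\subsection{The upper bound}

Here we need Yomdin's estimate, uniformly over all sequences from a compact family. The argument is the usual one \cite{Yom,Gro,Buz}, and we include it to make the uniformity explicit. Write $\|\varphi\|_r=\max_{1\le j\le r}\sup\|D^j\varphi\|$, and let $\mathbb B$ be the closed Euclidean unit ball.

\begin{Theorem}[See \cite{Yom,Gro}]\label{thm:YG}
There is a constant $C(r,m)$ with the following property. If $\varphi:[0,1]^m\to\mathbb R^m$ is $C^r$ and $\sup\|D^r\varphi\|\le1$, then $\varphi^{-1}(\mathbb B)$ is covered by the images of at most $C(r,m)$ maps $\psi:[0,1]^m\to[0,1]^m$ with $\|\psi\|_r\le1$ and $\|\varphi\circ\psi\|_r\le1$.
\end{Theorem}

\begin{Lemma}\label{lem:yomdin}
Let $\mathcal K\subset\Diff^\infty(M)$ be compact and let $\kappa>0$. There is $\varepsilon>0$ such that, for every $\varepsilon'>0$ and every word $w$ in the elements of $\mathcal K$,
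\[
\sepn(w,\varepsilon')\le K(\varepsilon')\,e^{\kappa|w|}\cov(w,\varepsilon),
\]
where $K(\varepsilon')$ does not depend on $w$.
\end{Lemma}

\begin{proof}
Let $L\ge2$ be a common Lipschitz constant for $\mathcal K$, and fix integers $r,p\ge1$. Take a set of $d_w$-diameter less than $\varepsilon$ and a point in it. Let $x_k$ be the position of that point at time $kp<|w|$. Express the $k$th block of $p$ maps in normal coordinates at $x_{k-1}$ and $x_k$, magnified by $1/\varepsilon$, and call the result $H_k$. If $\varepsilon$ is small in terms of $\mathcal K,r,p$, then $\|H_k\|_r\le2L^p$ on $(1+\sqrt m)\mathbb B$.

Put $H^j=H_j\circ\cdots\circ H_1$, with $H^0=\mathrm{id}$, and $Y_k=\{v:H^jv\in\mathbb B\text{ for }0\le j\le k\}$. We claim that $Y_k$ is covered by the images of at most $C_1(C_1L^{pm/r})^k$ maps $\psi$ of the unit cube with
\[
\|H^k\circ\psi\|_r\le1,\qquad\|H^j\circ\psi\|_1\le1\quad(0\le j\le k),
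\]
where $C_1$ depends only on $r$ and $m$. This is clear for $k=0$.

For the inductive step, discard the maps whose images miss $Y_k$. For each remaining map, $H^{k+1}\circ\psi$ is defined on the cube, and its $r$th derivative is $O_{r,m}(L^p)$. Subdivide the cube into $O_{r,m}(L^{pm/r})$ cubes and rescale, so that this derivative is at most $1$. Then apply Theorem~\ref{thm:YG}. The earlier first-derivative bounds persist because all the reparametrizations are $1$-Lipschitz. This proves the claim.

Take $k$ maximal with $kp<|w|$. Composed with one of these parametrizations, all partial compositions of $w$ have Lipschitz constant $O(L^p)$. Each image therefore contains a number of $(w,\varepsilon')$-separated points that is bounded independently of $w$. It remains to choose $r$, and then $p$, so that $\frac mr\log L+\frac1p\log C_1\le\kappa$.
\end{proof}

Suppose that $\bF$ is of class $C^\infty$. Apply the lemma to $\mathcal K=\{f_i:i\in\cI\}\cup\{g_X:|X|\le1\}$ and to the repetitions of the word $(w,g_X)$. Since $\cov$ is submultiplicative, for every $\kappa>0$ we obtain $\varepsilon>0$ and $K$ such that
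\begin{equation}\label{eq:upper}
\htop(g_X\circ f_w)\le\log\cov(w,\varepsilon)+\kappa|w|+K\qquad\text{for all $w$ and all $|X|\le1$}.
\end{equation}
Consequently, for $C^\infty$ families, every $\beta\ge0$ and every ergodic $\nu$,
\begin{equation}\label{eq:upper2}
h(\FL)\le h_\beta(\FL)\le\hat h(\FL),\qquad
\limsup_{n\to\infty}\frac1n\htop(f_{\omega|n})\le h(\nu)\quad\nu\text{-a.e.}
\end{equation}

\subsection{Shadowing and a linear perturbation lemma}

We use the supremum norm on $\ell^\infty=\ell^\infty(\mathbb Z,\mathbb R^m)$.

\begin{Lemma}\label{lem:shadow}
Let $(A_t)_{t\in\mathbb Z}$ be a bounded sequence of matrices. Suppose that $(\mathcal Lv)_t=v_{t+1}-A_tv_t$ is invertible on $\ell^\infty$, with $\|\mathcal L^{-1}\|\le K$. Let $e_t$ be $C^1$ maps on the closed ball of radius $r$, with
\[
|e_t(0)|\le\frac r{2K},\qquad\|De_t\|\le\frac1{2K}.
\]
Then $v_{t+1}=A_tv_t+e_t(v_t)$ has exactly one solution with $\|v\|\le r$. The linearization of this equation along the solution is invertible on $\ell^\infty$.
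\end{Lemma}

\begin{proof}
The map $v\mapsto\mathcal L^{-1}(e_t(v_t))_t$ is a $\frac12$-contraction of the closed $r$-ball into itself. The linearization differs from $\mathcal L$ by at most $1/(2K)$ in norm.
\end{proof}

We apply this as follows. Let $w\in\cI^n$, let $x_1,\dots,x_N$ be $(w,\varepsilon_0)$-separated, and let $g$ be a diffeomorphism. For each $j$ choose charts centred at the points $f_{w|i}x_j$, $0\le i\le n$. Call this data \emph{block $j$}. An \emph{itinerary} $(j_k)\in\{1,\dots,N\}^{\mathbb Z}$ determines a sequence of maps in charts. We take the $n$ steps along block $j_k$, and then a \emph{junction}, which applies $g$ and passes to the first chart of block $j_{k+1}$.

\begin{Lemma}\label{lem:horse}
Suppose that Lemma~\ref{lem:shadow} applies to every itinerary with the same radius $r$. Suppose also that every chart sends the $r$-ball within $\varepsilon_0/3$ of its centre. Then $g\circ f_w$ has a horseshoe with $N$ branches.
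\end{Lemma}

\begin{proof}
Send an itinerary to the point of $M$ given by its solution at the start of the block with index $k=0$. By uniqueness, this coding intertwines the shift with $g\circ f_w$. It is continuous, because a coordinatewise limit of solutions is a solution for the limiting itinerary. It is injective by separation. Hence it is a conjugacy onto a compact invariant set.

Invertibility of the linearized operator on $\ell^\infty$ is equivalent to an exponential dichotomy \cite[Theorem~7.6.5]{Hen}. Apply this along an itinerary with dense shift orbit. Only finitely many charts occur, so the corresponding orbit is uniformly hyperbolic. Uniform hyperbolicity passes to its closure, which is the whole invariant set.
\end{proof}

The next lemma deals with the zero exponents. For a linear map $D$ of $E^c$ put
\[
N_0=\diag(0,\mathrm{Id},\mathrm{Id}),\qquad N_1=\diag(\mathrm{Id},-D,0).
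\]
For the rest of this section, $C$ denotes exponents that depend only on $m$ and may change from line to line.

\begin{Lemma}\label{lem:linear}
Let $W\ge2$, $\|D\|\le W$, and let $B_0$ be a real $m\times m$ matrix with $\|B_0\|\le W^2$. There is a real matrix $B$ with $\|B-B_0\|\le3W^{-3}$ such that
\[
(\mathcal Tq)_k=N_0q_k+N_1Bq_{k-1}
\]
is invertible on $\ell^\infty$, with $\|\mathcal T^{-1}\|\le W^C$.
\end{Lemma}

\begin{proof}
The polynomial $\varDelta(B)=\det(N_0+N_1B)$ has degree at most $m$. It equals $1$ at $\diag(\mathrm{Id},0,0)$, which lies within $2W^2$ of $B_0$. Put $\delta=W^{-5}$. Equivalence of norms on polynomials of degree at most $m$ gives
\[
1\le K_m(2W^2/\delta)^m\max_{\|B-B_0\|\le\delta}|\varDelta(B)|,
\]
with $K_m$ depending only on $m$ and the maximum taken over real matrices. Choose a real $B_1$ with $\|B_1-B_0\|\le\delta$ and $|\varDelta(B_1)|\ge W^{-C}$.

The polynomial $\zeta\mapsto\varDelta(\zeta B_1)$ has at most $m$ complex roots $\zeta_j$. Choose $t\in[1,1+\delta]$ at distance at least $\delta/(3m)$ from every $|\zeta_j|$. If $|\zeta|=t$, then $|1-\zeta_j|\le3+|\zeta-\zeta_j|$, and so
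\[
\frac{|\varDelta(\zeta B_1)|}{|\varDelta(B_1)|}=\prod_j\frac{|\zeta-\zeta_j|}{|1-\zeta_j|}\ge\left(\frac\delta{10m}\right)^m .
\]
Set $B=tB_1$. Then $\|B-B_0\|\le3W^2\delta=3W^{-3}$.

The symbol $H(\zeta)=N_0+\zeta N_1B$ now satisfies $|\det H(\zeta)|\ge W^{-C}$ for $|\zeta|=1$. By Cramer's rule, $H^{-1}$ and its first two derivatives along the unit circle are bounded by $W^C$. The Fourier coefficients $R_j$ of $H^{-1}$ are real and satisfy $\|R_j\|\le W^C/(1+j^2)$. Convolution with $(R_j)$ is a two-sided inverse of $\mathcal T$, of norm at most $W^C$.
\end{proof}

\subsection{Proof of Theorem A}

\begin{proof}[\textbf{Proof of Theorem A}]
Statement (1) follows from (2), \eqref{eq:outer} and \eqref{eq:upper2}. We prove (2).

Choose $b<b'<h(\nu)$ and $\beta<\beta'<1/m$. Apply Lemma~\ref{lem:count} with $b'$ to obtain $\mu$, $\varepsilon_0$ and $G_n$. Let $\chi$ be as in Lemma~\ref{lem:charts}, and choose
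\[
0<\eta\le\chi\qquad\text{with}\qquad b'-10m^2\eta>b.
\]
Take the charts of that lemma with $\sigma$ a sufficiently small multiple of $\alpha\eta$. Put
\[
W=e^{2\sigma n},\qquad\tau=e^{-\eta n}.
\]
For large $n$, fixed constants and powers of $n$ can be absorbed into $W$. The finitely many exponents $C$ below depend only on $m$. We may therefore choose $\sigma$ in advance so that, for all of them,
\begin{equation}\label{eq:small}
W^C\tau^{\alpha/2}\longrightarrow0\qquad(n\to\infty).
\end{equation}

\emph{Step 1: many blocks with almost the same data.}
Let $E_n$ be the set of $z=(\omega,x)\in G_n$ at which the charts are defined and
\[
\ell(z)\le e^{\sigma n},\qquad d(x,f_{\omega|n}x)\le n^{-\beta'}.
\]
By Lemmas \ref{lem:count} and \ref{lem:rec}, almost every point lies in infinitely many $E_n$. Apply the Borel--Cantelli lemma to $\mu_\omega$. For $\nu$-a.e.\ $\omega$ it follows that $\mu_\omega(E_n)\ge n^{-2}$ for infinitely many $n$. Fix such an $\omega$ and a large such $n$, and write $w=\omega|n$.

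The section $(E_n)_\omega$ contains a $(w,\varepsilon_0)$-separated set with at least $n^{-2}e^{b'n}$ points. For each of its points $x$, with $z=(\omega,x)$, we have $\ell(\varTheta^iz)\le W$ for $0\le i\le n$. In a fixed finite atlas of $M$, record
\[
x,\qquad C_z,\qquad y=f_wx,\qquad C_{\varTheta^nz},\qquad D(z)=A^c_{\varTheta^{n-1}z}\cdots A^c_z .
\]
These are at most $5m^2$ real numbers, each of size $O(W)$. The possible records can be divided into $O((W/\tau)^{5m^2})$ classes of diameter at most $\tau$. For large $n$ this number is at most $e^{10m^2\eta n}$. One class therefore contains the records of points $z_j=(\omega,x_j)$, $1\le j\le N$, with
\[
N\ge n^{-2}e^{(b'-10m^2\eta)n}\ge e^{bn}.
\]
Write $z_j'=\varTheta^nz_j$, $y_j=f_wx_j$ and $D=D(z_1)$.

\emph{Step 2: the correction.}
Let $P:T_{y_1}M\to T_{x_1}M$ be parallel transport along the shortest geodesic. Apply Lemma~\ref{lem:linear} to $D$ and $B_0=C_{z_1}^{-1}PC_{z_1'}$. With the resulting $B$, put
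\[
J=C_{z_1}BC_{z_1'}^{-1},\qquad\text{so that}\qquad\|J-P\|\le3/W.
\]
For each $y\in M$, the derivative at $X=0$ of the map $X\mapsto(g_X(y),Dg_X(y))$ sends a field to its $1$-jet at $y$. It is onto by the choice of $V$. The implicit function theorem, which holds uniformly in $y$ by compactness, gives $X\in V$ with
\[
g_X(y_1)=x_1,\qquad Dg_X(y_1)=J,\qquad |X|=O(n^{-\beta'}+W^{-1}).
\]
For large $n$ we have $|X|\le n^{-\beta}$. Write $g=g_X$.

The junction from block $j$ to block $j'$ is $T_{jj'}=\varPhi_{z_{j'}}^{-1}\circ g\circ\varPhi_{z_j'}$. By construction $T_{11}(0)=0$ and $DT_{11}(0)=B$. All records agree within $\tau$, the frames and their inverses are bounded by $W$, and $g$ and the exponential maps have uniformly bounded derivatives up to order two. Hence, for all $j,j'$ and $|v|\le\tau^{1/2}$,
\begin{equation}\label{eq:junction}
|T_{jj'}(0)|\le W^C\tau,\qquad\|DT_{jj'}(v)-B\|\le W^C(\tau+|v|).
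\end{equation}

\emph{Step 3: the linear problem.}
Fix an itinerary $(j_k)$. Take $A_{k,i}=A_{\varTheta^iz_{j_k}}$ as the linear part inside the blocks, and $B$ at the junctions. The equation $\mathcal Lv=\xi$ reads
\[
v_{k,i+1}=A_{k,i}v_{k,i}+\xi_{k,i}\quad(0\le i<n),\qquad v_{k+1,0}=Bv_{k,n}+\xi_{k,n}.
\]
Write $p_k=v_{k,0}$, $q_k=v_{k,n}$ and $A_{k,n-1}\cdots A_{k,0}=\diag(U_k,D_k,S_k)$. Since $\eta\le\chi$,
\begin{equation}\label{eq:blocks}
\|U_k^{-1}\|\le\tau,\qquad\|S_k\|\le\tau,\qquad\|D_k-D\|\le\tau .
\end{equation}

Given $q=(q_k)$, the junction equation forces $p_k=Bq_{k-1}+\xi_{k-1,n}$. Inside the $k$th block, solve for the centre and stable components forwards from $p_k$, and for the unstable component backwards from $q_k$. This produces a solution exactly when the values at the opposite ends agree, that is, when
\[
p_k^u-U_k^{-1}q_k^u=\tilde\xi_k^u,\qquad
q_k^c-D_kp_k^c=\tilde\xi_k^c,\qquad
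q_k^s-S_kp_k^s=\tilde\xi_k^s .
\]
Here $\tilde\xi$ is given by variation of constants. It depends linearly on $\xi$, and $\|\tilde\xi\|\le nW\|\xi\|$.

If $U_k^{-1}$ and $S_k$ are replaced by $0$, and $D_k$ by $D$, the left-hand sides become $N_0q_k+N_1p_k$. Substituting for $p_k$ and using \eqref{eq:blocks}, we obtain
\[
(\mathcal T+\mathcal E)q=\xi',\qquad\|\mathcal E\|\le W^C\tau,\qquad\|\xi'\|\le W^C\|\xi\|.
\]
By Lemma~\ref{lem:linear} and \eqref{eq:small}, this equation has a unique bounded solution, and $\|q\|\le W^C\|\xi\|$. The reconstruction above gives $\|v\|\le W^C(\|q\|+\|\xi\|)$. Thus $\mathcal L$ is invertible, with
\[
\|\mathcal L^{-1}\|\le W^C\qquad\text{for every itinerary}.
\]

\emph{Step 4: the horseshoe.}
Take $r=\tau^{1/2}$, which is less than $1/W$ for large $n$. By Lemma~\ref{lem:charts} and \eqref{eq:junction}, the remainders $e_t$ at all steps satisfy
\[
|e_t(0)|\le W^Cr^2,\qquad\|De_t\|\le W^Cr^\alpha\quad\text{on the $r$-ball}.
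\]
By \eqref{eq:small}, Lemma~\ref{lem:shadow} applies for large $n$, and $Wr<\varepsilon_0/3$. Lemma~\ref{lem:horse} gives a horseshoe of $g\circ f_w$ with $N\ge e^{bn}$ branches. This proves Theorem~A.
\end{proof}

\section{The entropy formula on surfaces}\label{sec3}

In this section $m=2$. Fix an ergodic $\nu$ and $0<b<h(\nu)$, and take $\mu,\varepsilon_0,G_n$ from Lemma~\ref{lem:count}. The fibre entropies of $\varTheta$ and $\varTheta^{-1}$ are equal and positive. Theorem~\ref{thm:rds}(b), applied to both, shows that $\mu$ has one positive and one negative exponent. So $E^c=0$.

\subsection{A gluing lemma}

\begin{Lemma}\label{lem:glue}
A set of full $\mu$-measure has a countable measurable partition $\{Q_i\}$ with the following property. Let $(z_k,n_k)_{k\in\mathbb Z}$ take finitely many values, where $z_k=(\omega^k,x_k)$ and $n_k\ge1$. Suppose that $\varTheta^{n_k}z_k$ and $z_{k+1}$ lie in the same cell for every $k$. Then the signal formed by concatenating the words $\omega^k|n_k$ has a trajectory that follows each of these orbit segments within $\varepsilon_0/3$.

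Moreover, if $Q$ is a cell and $(Q\cap\varTheta^{-n}Q)_\omega$ contains $N$ points that are $(\omega|n,\varepsilon_0)$-separated, then $f_{\omega|n}$ has a horseshoe with $N$ branches.
\end{Lemma}

\begin{proof}
Take Lyapunov charts with $\sigma\le\alpha\chi/2$. Put $K=2/(1-e^{-\chi/2})$. Choose $\delta>0$, small compared with the injectivity radius, such that $\delta<\varepsilon_0/3$ and $e^{\chi/2}\delta\le1/(2K)$. Rescale the charts by
\[
\varPsi_z(v)=\varPhi_z(r(z)v),\qquad r(z)=(\delta/\ell(z))^{1/\alpha}.
\]
Each $\varPsi_z$ sends the unit ball within $\delta$ of its centre. The ratio $r(z)/r(\varTheta z)$ lies between $e^{-\chi/2}$ and $e^{\chi/2}$. In the new charts, the linear part of a step therefore contracts $E^s$, and its inverse contracts $E^u$, by the factor $e^{-\chi/2}$ or better. The remainder vanishes at $0$ and has derivative at most $e^{\chi/2}\delta$ on the unit ball.

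The chart $\varPsi_z$ is determined by the frame $r(z)C_z$. Each of these frames has a neighbourhood in which any two frames give charts whose transition map is $\delta$-close to the identity in $C^1$ on the unit ball. The frame bundle is second countable, so countably many such neighbourhoods suffice. Make them disjoint and take their preimages as the cells $Q_i$.

Concatenate the given segments, treating each change of chart as an extra step with linear part $\mathrm{Id}$. No two extra steps are adjacent. Summing the stable component from the past and the unstable component from the future shows that $\mathcal L$ is invertible, with
\[
\|\mathcal L^{-1}\|\le\sum_{j\ge0}e^{-\frac\chi2\lfloor j/2\rfloor}=K.
\]
Lemma~\ref{lem:shadow}, with radius $1$, gives the first assertion. Lemma~\ref{lem:horse}, with $g=\mathrm{id}$, gives the second.
\end{proof}

\subsection{Proof of Theorem B(1), B(2) and the periodic criterion}

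\begin{proof}[\textbf{Proof of Theorem B(1) and B(2)}]
For a cell $Q$ put $E_n=Q\cap\varTheta^{-n}Q\cap G_n$. By Poincar\'e recurrence, almost every point of $Q$ lies in infinitely many $E_n$. For a.e.\ $\omega$ some cell has $\mu_\omega(Q)>0$. For that cell, the Borel--Cantelli lemma gives $\mu_\omega(E_n)\ge n^{-2}$ infinitely often. By Lemmas \ref{lem:count} and \ref{lem:glue}, for these $n$ the map $f_{\omega|n}$ has a horseshoe with at least $n^{-2}e^{bn}$ branches.

Since $b<h(\nu)$ was arbitrary, the factor $n^{-2}$ can be removed by starting with a larger $b$. Together with \eqref{eq:outer} this proves (1). Statement (2) then follows from \eqref{eq:upper2}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:markov}}]
If $w^\infty\in\varLambda$, then $\htop(f_w)/|w|=h(w^\infty)\le\hat h(\FL)$. For the reverse inequality, refine the partition of Lemma~\ref{lem:glue} so that $\omega_1$ is constant on each cell. The words $w=\omega|n$ found above then satisfy $\omega_{n+1}=\omega_1$, so $w^\infty\in\varLambda$. This proves the formula.

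When $\hat h(\FL)>0$, the same argument approximates it by horseshoes of admissible periodic words. Horseshoes persist under $C^1$-small perturbations \cite[Section~18.2]{KH}, so $\hat h$ is lower semicontinuous.

Now let $\bF^j\to\bF$ in $C^\infty$, and apply Lemma~\ref{lem:yomdin} to the compact set of all the maps involved. Given $\kappa>0$, there is $\varepsilon>0$ such that, for all $j$ and $n$,
\[
\hat h(\bF^j_{\upharpoonright\varLambda})\le\kappa+\frac1n\max_{w\in\varLambda_n}\log\cov_{\bF^j}(w,\varepsilon).
\]
For fixed $n$ and large $j$, these covering numbers are at most those of $\bF$. Let $j\to\infty$, then $n\to\infty$, then $\kappa\to0$. This gives upper semicontinuity.
\end{proof}

\subsection{The law of large numbers}

To treat every large $n$, we let trajectories pass through several cells before they close up. For a nonnegative matrix $P$ indexed by $\mathbb N\times\mathbb N$, write $\operatorname{row}P$ and $\operatorname{col}P$ for its vectors of row and column sums.

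\begin{Lemma}\label{lem:cycle}
Let $\mathcal A\subset\ell^1(\mathbb N)$ be a compact set of probability vectors. There is $c>0$ with the following property. Suppose that $a,a'\in\mathcal A$, and that $P,P'$ are nonnegative matrices for which
\[
\operatorname{row}P-a,\qquad\operatorname{col}P-a',\qquad\operatorname{row}P'-a',\qquad\operatorname{col}P'-a
\]
all have $\ell^1$-norm at most $c$. Then there are indices $i_1,j_1,\dots,i_s,j_s$ and $i_{s+1}=i_1$ with $P_{i_tj_t}\ge c$ and $P'_{j_ti_{t+1}}\ge c$ for $1\le t\le s$.
\end{Lemma}

\begin{proof}
Otherwise take counterexamples with $c\to0$. Along a subsequence $a$ and $a'$ converge in $\ell^1$, and so do all four marginals. The matrices are then tight, so a further subsequence converges in $\ell^1$ to matrices with exactly the limiting marginals. These limits define a stationary Markov chain that alternates between two copies of $\mathbb N$. By Poincar\'e recurrence, it has a closed path whose entries are all positive. Far along the subsequence this path has all entries at least $c$, a contradiction.
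\end{proof}

\begin{proof}[\textbf{Proof of Theorem B(3)}]
The functions $\frac1n\htop(f_{\omega|n})$ are nonnegative, and they are uniformly bounded by \eqref{eq:upper}. In view of \eqref{eq:upper2}, it suffices to prove the following. Given $0<b<h(\nu)$ and $\delta>0$, there is $c>0$ such that a random word $w$ of length $n$ satisfies
\begin{equation}\label{eq:lln}
\htop(f_w)\ge bn+2\log c
\end{equation}
with probability at least $1-2\delta-o(1)$.

Put
\[
a(\omega)=(\mu_\omega(Q_i))_i,\qquad P^k(\omega)=\left(\mu_\omega(Q_i\cap\varTheta^{-k}Q_j\cap G_k)\right)_{i,j}.
\]
The row and column sums of $P^k(\omega)$ differ in $\ell^1$ from $a(\omega)$ and $a(\theta^k\omega)$, respectively, by $1-\mu_\omega(G_k)$. This tends to $0$ in mean. Choose a compact $\mathcal A$ with $\nu(a\in\mathcal A)>1-\delta$, and take $c$ from Lemma~\ref{lem:cycle}.

Let $n\ge5$, $k=\lfloor n/2\rfloor$, $k'=n-k$ and $l=\lfloor n/5\rfloor$. Let $\bar w$ be the two-sided periodic extension of $w$. Define $\omega$ to agree with $\bar w$ at the positions in $(-l,k+l]$, and $\omega'$ to agree with $\theta^k\bar w$ at the positions in $(-l,k'+l]$. Fill the other positions with fresh independent letters. Each window has at most $n$ positions, so $\omega$ and $\omega'$ both have law $\nu$.

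The signals $\theta^k\omega$ and $\omega'$ agree on $(-l,l]$, and so do $\theta^{k'}\omega'$ and $\omega$. The function $a$ can be approximated in mean by functions of finitely many coordinates. Hence
\[
\mathbb E\|a(\theta^k\omega)-a(\omega')\|_1+\mathbb E\|a(\theta^{k'}\omega')-a(\omega)\|_1\longrightarrow0 .
\]
With probability at least $1-2\delta-o(1)$, Lemma~\ref{lem:cycle} thus applies to $a(\omega)$, $a(\omega')$, $P^k(\omega)$ and $P^{k'}(\omega')$.

On each edge of the resulting closed path, Lemma~\ref{lem:count} supplies at least $ce^{bk}$, respectively $ce^{bk'}$, separated orbit segments between the corresponding cells. Run periodically around the path, choosing any of these segments on each edge. The concatenated signal is always $\bar w$. By Lemma~\ref{lem:glue}, over $T$ periods of $w$ there are at least $(c^2e^{bn})^T$ trajectories that are pairwise $\varepsilon_0/3$-separated. Since $h(w^\infty)=\htop(f_w)/n$, this proves \eqref{eq:lln}.
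\end{proof}

\section{The necessity of corrections in higher dimensions}\label{sec4}

In the following example, entropy is produced only while the signal stays in phase with a rotation. A periodic signal must fall out of phase, and the trajectory is then swept out of the chaotic region for good.

\begin{proof}[\textbf{Proof of Theorem C}]
Put $k=m-2$. For $t\in\mathbb T^k$ let $\|t\|$ be the largest distance of a coordinate of $t$ from $0$. Choose a badly approximable vector $\gamma$ \cite{Cas}, so that for some $c>0$,
\[
\|n\gamma\|\ge cn^{-1/k}\qquad(n\ge1).
\]
Identify $S^2$ with $\mathbb C\cup\{\infty\}$. Let $(\varphi_s)_{0\le s\le1}$ be a smooth isotopy supported in the annulus $\{1<|y|<2\}$, such that $\varphi_0$ has a Smale horseshoe and $\varphi_1=\mathrm{id}$. Let $a:\mathbb T^k\to[0,1]$ be smooth, with $a(t)=0$ for $\|t\|\le1/8$ and $a(t)=1$ for $\|t\|\ge1/5$. For $i$ in the finite set $\cI=(\frac14\mathbb Z/\mathbb Z)^k$ define
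\[
f_i(t,y)=\left(t+\gamma,\ e^{-a(t-i)}\varphi_{a(t-i)}(y)\right),\qquad
f_i'(t,y)=\left(t+\gamma,\ e^{-a(t-i)}y\right).
\]

Choose a signal with $\|(n-1)\gamma-\omega_n\|\le1/8$ for all $n$. Then $f_{\omega|n}(0,y)=(n\gamma,\varphi_0^n(y))$, so
\[
\hat h(\bF)\ge\htop(\varphi_0)>0.
\]

The auxiliary family $\bF'=(f_i')$ has $\hat h(\bF')=0$. Indeed, in the flat coordinates $(t,\log|y|,\arg y)$, its compositions of length at most $n$ are $O(n)$-Lipschitz and move $\log|y|$ by at most $n$. Given $\varepsilon$, choose $R$ large. Points with $\bigl|\log|y|\bigr|>n+R$ stay within $\varepsilon/10$ of $\mathbb T^k\times\{0,\infty\}$ for $n$ steps. The remaining region has flat volume $O(n)$. So the covering numbers of $\bF'$ are bounded by a polynomial in $n$, uniformly in the word.

Fix $\beta>1/k$ and $w\in\cI^n$. We claim that
\begin{equation}\label{eq:compare}
\htop(g_X\circ f_w)\le\htop(g_X\circ f_w')
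\end{equation}
whenever $X=0$, and also whenever $n$ is large and $|X|\le n^{-\beta}$. This finishes the proof. For $X=0$, the right-hand side is at most $n\hat h(\bF')=0$. In the second case, \eqref{eq:upper2} gives $h_\beta(\bF)\le h_\beta(\bF')=0$.

To prove the claim, follow any orbit of $g_X\circ f_w$, including its intermediate steps. Call a period a \emph{reset} if it starts with $\|t-w_1\|\ge1/5$. In each period, $t$ advances by $n\gamma+O(|X|)$. Choose a coordinate that realizes $\|n\gamma\|$. That coordinate moves in a fixed direction, by steps of length between $\frac c2n^{-1/k}$ and $0.55$. It cannot jump over an arc of length $0.6$. Hence resets occur with gaps of $O(n^{1/k})$ periods.

Define a Lipschitz function $u$ on $S^2$ by taking
\[
\log|y|\quad(|y|\le1),\qquad 0\quad(1\le|y|\le2),\qquad\log(|y|/2)\quad(|y|\ge2),
\]
and truncating its values to $[-3,3]$. Each $\varphi_s$ preserves $u$, so no $f_i$ increases $u$. If $|u|\le1$, the first step of a reset lowers $u$ by at least $1-\log2>0.3$. The corrections between consecutive resets raise $u$ by a total of $O(n^{1/k}|X|)$, which is at most $0.1$ in both cases under consideration.

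Suppose that the trajectory meets the annulus, where $u=0$. Then $u\le0.1$ until the next reset, $u\le-0.2$ after the first step of that reset, and $u\le-0.1$ at all later times. So every trajectory meets the annulus only finitely often.

By Poincar\'e recurrence, the set of points whose trajectory meets the annulus in the first period is null for every invariant probability measure of $g_X\circ f_w$. Outside this set, $g_X\circ f_w=g_X\circ f_w'$. Each such measure is therefore invariant for $g_X\circ f'_w$ and has the same entropy for both maps. The variational principle gives \eqref{eq:compare}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec5}

For $C^\infty$ families on surfaces, the entropies of the admissible compositions determine the joint entropy. In higher dimensions this remains true after polynomially small corrections, and Theorem~C shows that superpolynomially small ones are not enough. Our two bounds on the exponent do not meet.

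\begin{que}
For $m\ge3$, the supremum of the exponents $\beta$ for which Theorem~A(1) always holds lies between $1/m$ and $1/(m-2)$. What is its value?
\end{que}

Lemma~\ref{lem:linear} uses a dilation to move roots off the unit circle. That device is not available if the corrections must preserve a volume form or a symplectic form.

\begin{que}
Does Theorem~A(1) hold for symplectic families, with Hamiltonian corrections?
\end{que}

Finally, the proof of Theorem~B(3) gives no rate for the exceptional probabilities.

\begin{que}
Does the convergence in Theorem~B(3) hold almost surely?
\end{que}

\end{document}
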